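\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}

\title{Existence of Bayes Stable Equilibrium in Entry Games:\\
Thresholds of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model based on Bayes stable equilibrium \citep{koh} makes predictions only
where an equilibrium exists. The known sufficient condition, a pure strategy
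Nash equilibrium at every state, can fail with three firms and arbitrarily weak
competition. We study how far existence extends in linear entry games with $I$
firms. Suppose each payoff shock has an independent standard normal component
about which the baseline signals say nothing. Then an exact equilibrium exists
for all intercepts under any one of three conditions: the spillovers each firm
exerts have Euclidean norm at most $0.39$; the absolute spillovers each firm
receives sum to at most $\sqrt{8/\pi}$; or the spillovers each firm receives have
Euclidean norm at most $(16\pi\log 4I)^{-1/2}$. Each condition is optimal up to
a constant factor. To show this, we construct games with nonpositive spillovers
that, for one-factor shocks of variance at most one, have no equilibrium under
any information structure. In particular, with independent standard normal
shocks and no baseline information, the largest spillover that guarantees
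existence is of order $1/\sqrt d$ when each firm affects at most $d$ others, but
of order $1/d$ when each firm is affected by at most $d$ others.
\end{abstract}

\section{Introduction}

Cross-sectional studies of entry often treat the observed market structure as
settled: every firm sees where its rivals operate, and none wishes to move.
\citet{koh} formalizes this view under incomplete information. In a \emph{Bayes
stable equilibrium}, each firm's action remains optimal after the firm has seen
all actions and learned what it can from them. The concept requires only a lower
bound on what firms know, and it can give much smaller identified sets than the
Bayes correlated equilibrium of \citet{bm}.

The cost is that an equilibrium may not exist. At such parameter values the
model is incompatible with every data set, and counterfactual bounds are
undefined. \citet[Section 2.7]{koh} leaves general existence conditions open. He
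notes that one can check a given game by linear programming, and that it suffices
to have a pure strategy Nash equilibrium at every state. The latter condition is
fragile once competitive effects differ across pairs of firms, as in
\citet{ct}. Three firms, each hurt by the next, can violate it however small the
effects are.

This paper determines, up to constant factors, how large spillovers can be
before existence is no longer guaranteed. Let $\kappa_{ij}$ be the effect of
firm $j$'s entry on firm $i$'s profit. We call column $j$ of $\kappa$ the
\emph{influence} of firm $j$, and row $i$ the \emph{exposure} of firm $i$. For
$I$ firms with independent standard normal shocks and no baseline information,
our results are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Quantity bounded for every firm & Existence is guaranteed at & Existence can fail at\\
\midrule
$\ell_2$ norm of influence & $0.39$ & $6000$\\
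$\ell_1$ norm of exposure & $\sqrt{8/\pi}$ & $500$\\
$\ell_2$ norm of exposure, $I\ge256$ & $(16\pi\log 4I)^{-1/2}$ &
$256\lfloor\log_{256}I\rfloor^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The counterexamples are our main contribution. Those in the first two rows can
be built from \emph{every} list of upper bounds on individual spillovers that has
the stated norm, however small its entries are. Hence no other norm of the
magnitudes gives a better criterion, beyond a constant factor. Influence adds up
in squares, while exposure adds up linearly. In particular, it is not enough
that each rival has a negligible effect and that total exposure is bounded. All
three constructions use only competitive effects, and they rule out equilibrium
under every information structure.

The positive results come from the information carried by actions. In the
equilibrium behind the first row, a rival's unexpected entry lowers a firm's
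profit through competition and raises its estimate of its own shock by the same
amount. The question is whether the prior contains enough uncertainty to support
these revisions of belief for all firms at once.

\subsubsection*{Related Literature}

To our knowledge, the condition in \citet{koh} is the only earlier existence
guarantee for Bayes stable equilibrium in these games. The closest other work
concerns approximate equilibria of large games. \citet{kalai} obtains approximate
ex post stability from concentration of measure. \citet{as} show that
binary-action games have pure approximate equilibria when individual effects are
$o(1/\sqrt{I\log I})$, and give a counterexample with effects of order
$1/\sqrt I$. Our third existence condition starts from their concentration
argument but yields an exact equilibrium. Theorem~\ref{thm:influence} follows
the plan of their counterexample, which combines a random matrix with a
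quadratic identity. We extend that plan from equal magnitudes of both signs to
arbitrary magnitudes of one sign.

The counterexamples for exposure need a different construction, because every
row may have a very small Euclidean norm. A precursor without shocks is due to
\citet{thomassen}. His digraphs have large out-degree and no even cycle, so every
two-coloring leaves some vertex with the same color as all its out-neighbors.
This produces one dissatisfied player. We need dissatisfaction that survives
every public signal about the shocks. The proof of Theorem~\ref{thm:exposure}
borrows the ideas of hazard-free circuits \citep{huffman} and of computing with
unreliable gates \citep{vn}. Its recursion has the form studied by \citet{dr}.

We describe feasible posterior means by the convex order, as in
\citet{strassen} and \citet{gk}. The bound on influence uses a convex-order form
of the vector balancing theorem of \citet{banaszczyk}, which we take from
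\citet{ercan}. We also use the rounding scheme of \citet{lsv}.

Section~\ref{sec:model} describes the games. Section~\ref{sec:existence} gives
the existence conditions, Section~\ref{sec:limits} shows their optimality, and
Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:proofs}
contains the proofs.

\begin{notation}
We write $x_+=\max\{x,0\}$. Positive parts, absolute values and subtraction of a
scalar act on vectors coordinatewise. The vector $Z$ is standard normal in
$\R^I$. For integrable random vectors, $X\cx X'$ means that
$\E f(X)\le\E f(X')$ for every finite convex function $f$.
\end{notation}

\section{Model}\label{sec:model}

\subsection{Entry Games and Stability}

Firm $i\in\{1,\dots,I\}$ chooses $a_i\in\{0,1\}$ and receives
\[
a_i\bigl(g_i(a)+\varepsilon_i\bigr),\qquad g(a)=\beta+\kappa a,\qquad
\kappa_{ii}=0.
\]
Covariates are absorbed in the intercepts $\beta\in\R^I$. The game is
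\emph{competitive} if $\kappa_{ij}\le0$ for all $i,j$. The shock vector
$\varepsilon$ is integrable. An information structure specifies the conditional
law, given $\varepsilon$, of signals $t=(t_1,\dots,t_I)$ with values in standard
Borel spaces. Under $S^{null}$ the signals are constant, and under $S^{private}$
we have $t_i=\varepsilon_i$. A decision rule is a conditional law of $a$ given
$(\varepsilon,t)$. Throughout, $s_i=2a_i-1$.

\begin{defn}[Bayes stable equilibrium]
A decision rule is a \emph{Bayes stable equilibrium} if, for every $i$,
\begin{equation}\label{eq:bse}
s_i\bigl(g_i(a)+\E[\varepsilon_i\mid t_i,a]\bigr)\ge0\quad\text{almost surely.}
\end{equation}
\end{defn}

With finitely many states and signals, this is Definition 3 of \citet{koh}. Let
\[
r_i(a)=\bigl(-s_ig_i(a)\bigr)_+
\]
be the \emph{regret} of firm $i$ at $a$ when its shock is zero. Conditioning
\eqref{eq:bse} on $a$ shows that, under any information structure, an
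equilibrium satisfies
\begin{equation}\label{eq:regret}
r_i(a)\le\bigl|\E[\varepsilon_i\mid a]\bigr|\le\E\bigl[\,|\varepsilon_i|\mid a\bigr]
\quad\text{almost surely.}
\end{equation}

\begin{example}[Three firms on a cycle]\label{ex:cycle}
Let $g_i(a)=L/2-La_{i+1}$, with $L>0$ and indices modulo three. At every profile
some firm takes the same action as its successor and has regret $L/2$. So there
is no pure strategy Nash equilibrium when $\max_i|\varepsilon_i|<L/2$. With
independent standard normal shocks, there is therefore no Bayes stable
equilibrium under $S^{private}$ for any $L>0$.

Under $S^{null}$, with the same shocks, an equilibrium exists if and only if
\[
L\le2\,\E\max_i|\varepsilon_i|\approx2.65.
\]
Necessity follows from \eqref{eq:regret}. For sufficiency, announce which firm
$i$ has the largest absolute shock, together with the sign of that shock. The
posterior mean is $\pm\E\max_j|\varepsilon_j|$ for firm $i$ and zero for the
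others. Firm $i$ follows the sign, and firms $i-1$ and $i-2$ best respond in
turn.

For later use, summing \eqref{eq:regret} over firms gives the following: if
$L>6$ and $\E|\varepsilon_i|\le1$ for all $i$, then no information structure
admits an equilibrium. $\blacksquare$
\end{example}

\subsection{Assumptions on Shocks}

The example shows that small spillovers do not ensure existence unless some
uncertainty survives the baseline signals. Our existence theorem uses the
following condition.

\begin{assumption}[Residual uncertainty]\label{as:residual}
For some $\sigma>0$ we can write $\varepsilon=\zeta+\sigma Z$, where $Z$ is
independent of $(\zeta,t)$.
\end{assumption}

If $(\varepsilon,t)$ is jointly normal and $\Var(\varepsilon\mid t)$ is
nonsingular, we may take $\sigma^2$ to be its least eigenvalue. Noisy private
signals are thus allowed. Our counterexamples hold for all priors in the next
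class, including those with finite support.

\begin{assumption}[One-factor shocks]\label{as:factor}
We have $\varepsilon_i=\nu_i+\xi$, where $\xi,\nu_1,\dots,\nu_I$ are independent
with mean zero, and $\Var(\varepsilon_i)\le1$ for all $i$.
\end{assumption}

Normal shocks with unit variances and common correlation $\rho\in[0,1)$, the
benchmark distribution in the application of \citet{koh}, satisfy
Assumption~\ref{as:factor}. Under $S^{null}$ they also satisfy
Assumption~\ref{as:residual}, with $\sigma=\sqrt{1-\rho}$.

\section{Existence}\label{sec:existence}

\begin{thm}[Existence]\label{thm:exist}
Under Assumption~\ref{as:residual}, a Bayes stable equilibrium exists for every
$\beta\in\R^I$ if one of the following holds.
\begin{enumerate}
\item $\bigl(\sum_i\kappa_{ij}^2\bigr)^{1/2}\le0.39\,\sigma$ for every $j$.
\item $\sum_j|\kappa_{ij}|\le\sqrt{8/\pi}\,\sigma$ for every $i$.
\item $\bigl(\sum_j\kappa_{ij}^2\bigr)^{1/2}\le(16\pi\log4I)^{-1/2}\sigma$ for
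every $i$.
\end{enumerate}
\end{thm}

The conditions do not restrict the signs of the spillovers. They do not involve
$\beta$, so one check covers all values of the covariates, including
counterfactual ones.

For part 1, let $p$ be a mixed Nash equilibrium of the game without shocks. If
the posterior mean of the shocks at profile $a$ is $-\kappa(a-p)$, each firm
faces the same incentive as at $p$ and has no reason to move. Vector balancing
supplies a distribution of $a$ for which these posterior means are feasible. For
part 2, a separate public signal about each firm's shock gives that firm a weakly
dominant action. Part 3 keeps $\kappa(a-p)$ small and uses the signals to offset
what remains.

The argument for part 2 does not use linearity, and in the larger class of games
its constant is exact.

\begin{prop}[Nonlinear spillovers]\label{prop:nonlinear}
Allow each $g_i$ to be any function of $a_{-i}$. Under
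Assumption~\ref{as:residual}, a Bayes stable equilibrium exists if
$\max g_i-\min g_i\le\sqrt{8/\pi}\,\sigma$ for all $i$. No larger constant works
for all $I$.
\end{prop}

\section{Limits of Existence}\label{sec:limits}

We return to linear spillovers. Let $v\in\R^d_+$. A row or column of $\kappa$ is
\emph{bounded by $v$} if its nonzero entries can be assigned to distinct
coordinates of $v$, with each entry at most its assigned coordinate in absolute
value. For instance, bounding every row by $(\delta,\dots,\delta)\in\R^d$ says
that each firm has at most $d$ rivals, each with an effect of size at most
$\delta$.

\subsection{Influence}

\begin{thm}[Influence adds in squares]\label{thm:influence}
For every $d$ and every $v\in\R^d_+$ with $\|v\|_2\ge6000$, there is a competitive
game whose columns and rows are all bounded by $v$ and which has the following
property. If $\E|\varepsilon_i|\le1$ for all $i$, it has no Bayes stable
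equilibrium under any information structure.
\end{thm}

The firms are the vertices of a product of complete graphs, with one factor for
each scale of the entries of $v$. On each edge, a coin toss decides which firm
hurts the other. For some outcome of the tosses, average regret exceeds one at
every profile, which contradicts \eqref{eq:regret}.

\subsection{Exposure}

One might expect exposure to add in squares too, since the actions of many small
rivals tend to average out. This fails when the number of firms is unrestricted.

\begin{thm}[Exposure adds linearly]\label{thm:exposure}
For every $d$ and every $v\in\R^d_+$ with $\|v\|_1\ge500$, there is a competitive
game whose rows are all bounded by $v$ and which has the following property.
Under Assumption~\ref{as:factor}, it has no Bayes stable equilibrium under any
information structure.
\end{thm}

No weighted average of regrets can prove this theorem. If firms play a mixed Nash
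equilibrium of the game without shocks, each has expected regret at most
$\|v\|_2/2$, and this can be arbitrarily small. We use a nonlinear test instead.

\begin{lem}[Convex test]\label{lem:test}
Suppose Assumption~\ref{as:factor} holds and some information structure admits a
Bayes stable equilibrium. Then every convex, coordinatewise nondecreasing
$F:\R^I_+\to\R_+$ satisfies
\[
0.99\,\min_aF\bigl((r(a)-10)_+\bigr)\le\E F(|\nu|).
\]
\end{lem}

The construction starts from a set of base firms and a rule that prescribes
actions to them. The rule is insensitive to a few changes of action, and every
profile violates many of its prescriptions. Additional firms, arranged in trees,
compute the prescriptions through their own best responses. The computation
depends only on groups of $d$ base firms that act unanimously. Such a group
exerts a force of order $\|v\|_1$, and so the Euclidean norm plays no role. A
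convex function defined recursively along the trees shows that no signal can
corrupt the computation often enough.

These games are large, and by Theorem~\ref{thm:exist}.3 they have to be: with
independent standard normal shocks, a counterexample under $S^{null}$ needs
$\log4I>1/(16\pi\|v\|_2^2)$. The next result shows that the rate in
Theorem~\ref{thm:exist}.3 is the right one for a Euclidean bound.

\begin{thm}[The logarithm is necessary]\label{thm:log}
For every $I\ge256$, there is a competitive game with $I$ firms whose rows have
Euclidean norm at most $256\lfloor\log_{256}I\rfloor^{-1/2}$ and which has the
following property. Under Assumption~\ref{as:factor}, it has no Bayes stable
equilibrium under any information structure.
\end{thm}

A rational expectations equilibrium in the sense of \citet{koh} is a Bayes stable
equilibrium whose decision rule depends only on $t$.
Theorems~\ref{thm:influence}--\ref{thm:log} therefore exclude it as well.

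\subsection{Thresholds}

\begin{cor}[Optimal orders]\label{cor:orders}
Fix $\rho\in[0,1)$. Consider linear entry games under $S^{null}$ with centered
normal shocks of unit variance and common correlation $\rho$.
\begin{enumerate}
\item If each firm affects at most $d$ others, the largest bound on
$\max_{i,j}|\kappa_{ij}|$ that guarantees existence for all $I$ is
$\Theta(d^{-1/2})$. If each firm is affected by at most $d$ others, it is
$\Theta(d^{-1})$.
\item Let $q\in[1,\infty]$. Some positive bound on the $\ell_q$ norms of the
columns guarantees existence for all $I$ if and only if $q\le2$. For rows, this
holds if and only if $q=1$.
\item With $I$ firms, the largest bound on the Euclidean norms of the rows that
guarantees existence is $\Theta((\log I)^{-1/2})$ as $I\to\infty$.
\end{enumerate}
The same statements hold within the class of competitive games.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

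Residual normal uncertainty lets Bayes stable equilibrium exist in entry games
where pure strategy Nash equilibrium does not. We have found the optimal order of
three bounds on spillovers that guarantee this. The bounds on a firm's influence
and on its exposure take different forms.

Three questions remain. First, our constants for linear games are far apart, and
we have not tried to optimize them. Second, Theorem~\ref{thm:exist} concerns a
continuous normal component. It does not automatically carry over to the coarse
grids used in estimation, and it would be useful to know how fine a grid must be.
Third, we do not know whether the bound on influence has an analogue for
nonlinear spillovers.

\appendix
\part*{Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:exist}}

Divide all payoffs by $\sigma$, so that $\sigma=1$. We use three elementary
properties of the convex order. Mixtures and convex combinations of vectors
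dominated by $Z$ are dominated by $Z$, whatever their dependence. If $\E X=0$,
then $\lambda X\cx X$ for $\lambda\in[0,1]$. For vectors with independent
coordinates, domination in each coordinate implies domination of the vectors. We
also use two cited results.

\begin{fact}[\citealp{strassen}]
If $X\cx X'$, then there is a coupling with $\E[X'\mid X]=X$.
\end{fact}

\begin{fact}[\citealp{ercan}, Theorem 1.1]
If the columns of $A\in\R^{I\times n}$ have Euclidean norm at most one, then
there is a random $x\in\{-1,1\}^n$ with $Ax\cx\sqrt{6.5}\,Z$.
\end{fact}

The second fact is needed only for part 1. With an unspecified universal constant
in place of $\sqrt{6.5}$, it also follows by combining \citet[Theorem 1.3]{bdgl}
with \citet[Theorem 1.1]{vh}.

\begin{lem}\label{lem:public}
Suppose Assumption~\ref{as:residual} holds with $\sigma=1$. Suppose that for
every $b\in\R^I$ there is a random pair $(a,Y)$ with $Y\cx Z$ and
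\begin{equation}\label{eq:pair}
s_i\bigl(g_i(a)+b_i+Y_i\bigr)\ge0\quad\text{almost surely, for all }i.
\end{equation}
Then a Bayes stable equilibrium exists. Here $g$ need not be linear.
\end{lem}

\begin{proof}
The laws of $(Z,a)$ with standard normal first marginal form a compact metrizable
set in the weak topology. Let $\Gamma(b)$ consist of those for which
\[
\E\bigl[\mathbf 1\{a=\hat a\}\,s_i\,(g_i(a)+b_i+Z_i)\bigr]\ge0
\quad\text{for all $i$ and all }\hat a\in\{0,1\}^I.
\]
Take Strassen's coupling of $Y$ and $Z$, and make $Z$ independent of $a$ given
$Y$. Then $\E[Z\mid Y,a]=Y$, so $\Gamma(b)$ is nonempty by \eqref{eq:pair}. The
marginal of $Z$ is fixed, so uniform integrability shows that $\Gamma$ has a
closed graph. It therefore has a Borel selection.

Draw $(\zeta,t)$ from its given law, and then draw $(Z,a)$ from the selected
element of $\Gamma(\zeta)$. The vector $Z$ is standard normal and independent of
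$(\zeta,t)$, so $(\zeta+Z,t)$ has the law of $(\varepsilon,t)$. By construction,
$s_i(g_i(a)+\E[\varepsilon_i\mid\zeta,t,a])\ge0$. Conditioning on $(t_i,a)$ gives
\eqref{eq:bse}.
\end{proof}

\begin{lem}\label{lem:bernoulli}
If $X$ is Bernoulli with mean $p\in(0,1)$, then $\sqrt{8/\pi}\,(X-p)\cx Z_1$.
\end{lem}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and put $H(p)=\varphi(\Phi^{-1}(p))$. For
$X=\mathbf 1\{Z_1>\Phi^{-1}(1-p)\}$,
\[
\E[Z_1\mid X]=\frac{H(p)}{p(1-p)}\,(X-p).
\]
It suffices to check the standard inequality
$h(p):=H(p)-\sqrt{8/\pi}\,p(1-p)\ge0$. By symmetry, take $p\le1/2$. We have
$h(0)=h(1/2)=h'(1/2)=0$. Moreover, $h''=2\sqrt{8/\pi}-1/H$ increases on
$(0,1/2]$ from $-\infty$ to a positive value. So $h$ is concave on some interval
$[0,p^*]$ and convex on $[p^*,1/2]$. On the second interval it lies above its
tangent at $1/2$, which is zero. On the first it is concave and nonnegative at
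both ends.
\end{proof}

Call $x\in\R^I$ a \emph{signing} of $J\subseteq\{1,\dots,I\}$ if $x_j=\pm1$ for
$j\in J$ and $x_j=0$ otherwise. Call a random $a\in\{0,1\}^I$ a \emph{rounding}
of $p\in[0,1]^I$ if $a_i=p_i$ whenever $p_i\in\{0,1\}$.

\begin{lem}\label{lem:round}
Let $A\in\R^{I\times I}$, and let $K\subseteq\R^I$ be closed and convex with
$0\in K$. Suppose every $J$ has a random signing $x$ with $x\in K$ and
$Ax\cx Z$. Then every $p\in[0,1]^I$ has a rounding $a$ with $a-p\in K$ and
$A(a-p)\cx Z$.
\end{lem}

\begin{proof}
First let $p\in2^{-n}\mathbb Z^I$, and set $p^n=p$. For $k=n,\dots,1$, let $J$ be
the set of coordinates at which $2^kp^k$ is odd. Draw the given signing $x^k$ of
$J$ and set $p^{k-1}=p^k+2^{-k}x^k$. Then
$p^{k-1}\in2^{-(k-1)}\mathbb Z^I\cap[0,1]^I$, and coordinates equal to $0$ or $1$
never move. So $a=p^0$ is a rounding of $p$. The vector
$a-p=\sum_{k=1}^n2^{-k}x^k$ is a convex combination of $0,x^1,\dots,x^n$, and the
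law of each $Ax^k$ is a mixture of laws dominated by $Z$. Both conclusions
follow.

For general $p$, approximate by dyadic vectors that keep the coordinates equal to
$0$ or $1$. Then take a convergent subsequence of the resulting laws on the
finite set $\{0,1\}^I$. Both conclusions pass to the limit.
\end{proof}

The hypotheses of the theorem do not involve $\beta$. By
Lemma~\ref{lem:public}, it is therefore enough to construct $(a,Y)$ for $b=0$ and
arbitrary $\beta$.

\medskip\noindent\emph{Part 1.}
Let $p\in[0,1]^I$ be a mixed Nash equilibrium of the game with payoffs
$a_ig_i(a)$. Since $g$ is affine, $g_i(p)\ge0$ if $p_i>0$, and $g_i(p)\le0$ if
$p_i<1$. Hence every rounding of $p$ satisfies $s_ig_i(p)\ge0$. Since
$0.39\sqrt{6.5}<1$, the second fact verifies the hypothesis of
Lemma~\ref{lem:round} with $A=-\kappa$ and $K=\R^I$. We obtain a rounding with
$Y:=-\kappa(a-p)\cx Z$. Then $g(a)+Y=g(p)$, which gives \eqref{eq:pair}.

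\medskip\noindent\emph{Part 2.}
Let $l_i=\min g_i$ and $h_i=\max g_i$, so that $h_i-l_i\le\sqrt{8/\pi}$. If
$l_i\ge0$, set $(a_i,Y_i)=(1,0)$. If $l_i<0$ and $h_i\le0$, set
$(a_i,Y_i)=(0,0)$. For the remaining firms, draw $a_i$ independently with mean
$p_i=h_i/(h_i-l_i)$ and set $Y_i=(h_i-l_i)(a_i-p_i)$. For these firms $Y_i=-l_i$
when $a_i=1$, and $Y_i=-h_i$ when $a_i=0$. So \eqref{eq:pair} holds.
Lemma~\ref{lem:bernoulli} and independence give $Y\cx Z$.

\medskip\noindent\emph{Part 3.}
Let $\eta=(8\pi)^{-1/2}$ and $K=\{x:\|\kappa x\|_\infty\le\eta\}$. Let $U$ be a
uniform signing of a set $J$. By Hoeffding's inequality,
\[
\Pr\bigl(|(\kappa U)_i|>\eta\bigr)\le2e^{-\log4I}=\frac1{2I},
\]
so $\lambda:=\Pr(U\in K)\ge1/2$. Let $x$ have the law of $U$ given $U\in K$. As
$K$ is symmetric, $\E x=0$ and $\E[U\mathbf 1\{U\notin K\}]=0$. For convex $f$,
\[
\E f(U)\ge\lambda\E f(x)+(1-\lambda)f(0)\ge\E f(\lambda x)\ge\E f(x/2).
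\]
Thus $2\eta x\cx4\eta U=\sqrt{2/\pi}\,U\cx Z$, where the last step is
Lemma~\ref{lem:bernoulli} with $p=1/2$. So Lemma~\ref{lem:round} applies with $A$
equal to $2\eta$ times the identity.

By Brouwer's theorem, there is $p\in[0,1]^I$ such that each $p_i$ is the
projection of $\frac12+g_i(p)/(2\eta)$ onto $[0,1]$. Take a rounding with
$a-p\in K$ and $Y:=2\eta(a-p)\cx Z$. If $a_i=1$, then $p_i>0$, so
$g_i(p)\ge\eta(2p_i-1)$ and
\[
g_i(a)+Y_i\ge\eta(2p_i-1)-\eta+2\eta(1-p_i)=0.
\]
If $a_i=0$, then $p_i<1$, so $g_i(p)\le\eta(2p_i-1)$ and
$g_i(a)+Y_i\le\eta(2p_i-1)+\eta-2\eta p_i=0$. $\square$

\subsection{Proof of Proposition \ref{prop:nonlinear}}

Part 2 above uses only the bound on $h_i-l_i$, which is unchanged when a constant
is added to $g_i$. This proves existence.

For optimality, take $L>\sqrt{8/\pi}$ and two teams of $n$ firms, with
independent standard normal shocks, under $S^{null}$. Let
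$g_i=\frac L2\prod_{j\ne i}s_j$ on the first team and
$g_i=-\frac L2\prod_{j\ne i}s_j$ on the second. Then $\max g_i-\min g_i=L$, and at
every profile all members of one team have regret $L/2$. Let $V_1$ and $V_2$ be
the team averages of $|\varepsilon_i|$. Each has mean $\sqrt{2/\pi}$ and variance
at most $1/n$. Inequality \eqref{eq:regret} does not use linearity, so an
equilibrium requires
\[
L/2\le\E\max\{V_1,V_2\}\le\sqrt{2/\pi}+\sqrt{2/n}.
\]
This fails for large $n$. $\square$

\subsection{Proof of Theorem \ref{thm:influence}}

If $\|v\|_\infty>6$, use Example~\ref{ex:cycle} with $L=\|v\|_\infty$. Otherwise,
round each positive entry of $v$ down to the nearest element of
$\{6,3,\frac32,\frac34,\dots\}$. Let $\delta_1,\dots,\delta_n$ be the distinct
values obtained, with multiplicities $m_1,\dots,m_n$. Then
\[
\sum_k\delta_k\le12,\qquad\tau:=\Bigl(\sum_km_k\delta_k^2\Bigr)^{1/2}\ge3000.
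\]

\noindent\emph{The game.}
The firms are the points of $\prod_k\{0,\dots,m_k\}$, numbered $1,\dots,I$ in any
order. Put $W_{ij}=\delta_k$ if $i$ and $j$ differ in coordinate $k$ and in no
other, and $W_{ij}=0$ otherwise. Every row of the symmetric matrix $W$ is bounded
by $v$ and has Euclidean norm $\tau$. Independently for each pair $i<j$, let
$(\kappa_{ij},\kappa_{ji})$ equal $(-W_{ij},0)$ or $(0,-W_{ij})$ with probability
$1/2$ each. Set $\beta_i=-\frac12\sum_j\kappa_{ij}$, so that $g(a)=\kappa s/2$.

A \emph{$k$-line} is a maximal set of firms that agree outside coordinate $k$.
For every $s\in\{-1,1\}^I$,
\[
s^{\top}Ws=\sum_k\delta_k\Bigl[\sum_{k\text{-lines }\Lambda}
\Bigl(\sum_{i\in\Lambda}s_i\Bigr)^2-I\Bigr]\ge-12I.
\]
Since $\kappa+\kappa^{\top}=-W$, every realization of $\kappa$ satisfies
\begin{equation}\label{eq:quad}
\sum_is_ig_i(a)=-\tfrac14s^{\top}Ws\le3I\quad\text{for all }a.
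\end{equation}

\noindent\emph{Incentives are large at every profile.}
Call $i$ \emph{heavy} if $\sum_{j>i}W_{ij}^2\ge\tau^2/4$. These sums are at most
$\tau^2$, and their average over $i$ is $\tau^2/2$. So at least $I/3$ firms are
heavy.

Fix $a$. In round $i$, reveal the coins of the pairs $(i,j)$ with $j>i$. Then
$g_i(a)$ is known after round $i$. Given the earlier rounds, it is a constant
plus a sum over $j>i$ of independent symmetric terms $\pm W_{ij}/4$. Each term
has size at most $3/2$. If $i$ is heavy, the standard deviation of the sum is at
least $\tau/8\ge375$. By the Berry--Esseen theorem with constant one, the
conditional distribution function of $g_i(a)$ is then uniformly within
$1.5/375=1/250$ of the normal one with the same mean and variance. The function
$x\mapsto e^{-|x|/15}$ has integral $30$ and total variation $2$. Hence, for
heavy $i$,
\[
\E\bigl[e^{-|g_i(a)|/15}\mid\text{earlier rounds}\bigr]
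\le\frac{30}{375\sqrt{2\pi}}+\frac2{250}<\frac1{25}.
\]
Iterated conditioning and Markov's inequality give
\[
\Pr\Bigl(\sum_i|g_i(a)|\le5I\Bigr)\le(e/25)^{I/3}<2^{-I}.
\]
By a union bound, some $\kappa$ has $\sum_i|g_i(a)|>5I$ at all $2^I$ profiles. For
this $\kappa$, \eqref{eq:quad} yields
\[
\sum_ir_i(a)=\frac12\Bigl(\sum_i|g_i(a)|-\sum_is_ig_i(a)\Bigr)>I
\quad\text{for all }a.
\]
In an equilibrium, \eqref{eq:regret} would give
$\E\sum_ir_i(a)\le\sum_i\E|\varepsilon_i|\le I$. $\square$

\subsection{Proof of Lemma \ref{lem:test}}

Realize the equilibrium jointly with $(\nu,\xi)$ by drawing $(t,a)$ from its
conditional law given $\varepsilon$. By \eqref{eq:regret},
\[
r_i(a)\le\E\bigl[\,|\nu_i|\mid a\bigr]+\bigl|\E[\xi\mid a]\bigr|.
\]
Since $\E\xi^2\le1$, Chebyshev's inequality shows that $|\E[\xi\mid a]|\le10$
with probability at least $0.99$. On that event, monotonicity and Jensen's
inequality give
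\[
F\bigl((r(a)-10)_+\bigr)\le F\bigl(\E[\,|\nu|\mid a]\bigr)\le\E[F(|\nu|)\mid a].
\]
Take expectations and use $F\ge0$. $\square$

\subsection{Proof of Theorem \ref{thm:exposure}}

We begin with the rule that the base firms will be asked to follow. The symbol
$*$ means that no action is prescribed.

\begin{lem}\label{lem:rule}
For every integer $D\ge1$, there are a finite set $B$, partitioned into nonempty
sets $B_1$ and $B_2$, and maps $\ell_j:\{0,1\}^B\to\{0,1,*\}$ for $j\in B$, with
the following properties.
\begin{enumerate}
\item The sets $\ell_j^{-1}(0)$ and $\ell_j^{-1}(1)$ are nonempty and at Hamming
distance at least $D$.
\item Call $j$ \emph{wrong} at $a$ if $\ell_j(a)=1-a_j$. At every $a$, the
fractions $\mu_1$ and $\mu_2$ of wrong elements in $B_1$ and $B_2$ satisfy
$\mu_1+\mu_2\ge1/8$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n\ge D$, $B_1=\{1,\dots,n\}$ and $B_2=\{-1,1\}^n$. Define scores
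\[
h_z=\sum_{j\in B_1}z_js_j\quad(z\in B_2),\qquad
h_j=-\sum_{z\in B_2}z_js_z\quad(j\in B_1).
\]
Prescribe $1$ if the score is at least $D$, prescribe $0$ if it is at most $-D$,
and prescribe $*$ otherwise. Changing one action changes a score by at most $2$,
so the first property holds.

Fix $a$, and let $z$ be uniform on $B_2$. If $s_zh_z<0$, then $|h_z|<D$ or $z$ is
wrong. Since $\E h_z^2=n$, the Cauchy--Schwarz inequality gives
\[
\E[s_zh_z]\ge\E|h_z|-2D-2\sqrt{n\mu_2}.
\]
Put $c_j=\E[z_js_z]=-2^{-n}h_j$ for $j\in B_1$. Bessel's inequality gives
$\sum_jc_j^2\le1$. If $j$ is not wrong, then $s_jc_j<D2^{-n}$. Therefore
\[
\E[s_zh_z]=\sum_{j\in B_1}s_jc_j\le nD2^{-n}+\sqrt{n\mu_1}.
\]
Combining the two bounds,
\[
\sqrt{5(\mu_1+\mu_2)}\ge\sqrt{\mu_1}+2\sqrt{\mu_2}
\ge\frac{\E|h_z|-2D-nD2^{-n}}{\sqrt n}.
\]
The right side does not depend on $a$, and it tends to $\sqrt{2/\pi}$ as
$n\to\infty$. Since $2/(5\pi)>1/8$, any large enough $n$ works.
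\end{proof}

If $\|v\|_\infty>6$, use Example~\ref{ex:cycle} with $L=\|v\|_\infty$. Otherwise,
let $P_1$ be the shortest initial segment of $\{1,\dots,d\}$ on which $v$ sums to
at least $240$, and let $P_2$ be its complement. The sum over $P_1$ is at most
$246$, so the sum over $P_2$ exceeds $240$. Scaling down each part gives
$0\le w\le v$ with
\[
\sum_{k\in P_1}w_k=\sum_{k\in P_2}w_k=240,\qquad\sum_kw_k^2\le6\cdot480=2880.
\]
Apply Lemma~\ref{lem:rule} with $D=2d$. The elements of $B$ are the \emph{base
firms}, and $a_B$ denotes their profile.

\medskip\noindent\emph{Step 1: Trees of firms.}
We define rooted trees recursively. Each vertex is a firm and has a \emph{label}
in $\{0,1,*\}$ that depends only on $a_B$.
\begin{itemize}
\item A \emph{sensor} on a set $T=\{j_1,\dots,j_d\}$ of $d$ base firms is a tree
with one vertex $i$, where $g_i=240-\sum_kw_ka_{j_k}$. Its label is $1$ if all
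firms in $T$ are out, $0$ if all are in, and $*$ otherwise. The firms in $T$ are
not vertices of this tree.
\item A \emph{gate} on two trees is a new root $i$ with children
$i_1,\dots,i_d$, where $g_i=120-\sum_kw_ka_{i_k}$. Child $i_k$ is the root of its
own fresh copy of the first tree if $k\in P_1$, and of the second tree if
$k\in P_2$. Copies of a sensor read the same base firms. The label of $i$ is $1$
if both trees have root label $0$, is $0$ if at least one has root label $1$, and
is $*$ otherwise.
\end{itemize}
A gate computes NOR. Using one tree for both inputs gives NOT, which exchanges
$0$ and $1$ and fixes $*$. Negating the output of a gate gives OR, and negating
both inputs gives AND. Repeating these operations gives OR and AND of any finite
nonempty family of trees. An OR has label $1$ if some input has label $1$, and
label $0$ if all inputs have label $0$. For AND, the roles of $0$ and $1$ are
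exchanged.

\medskip\noindent\emph{Step 2: Computing the prescriptions.}
Let $\hat a\in\{0,1\}^B$, and let $T\subseteq B$ be a set of size $d$ on which
$\hat a$ is constant. Such sets exist because $|B|\ge2d$. Let $M_{\hat a,T}$ be
the sensor on $T$ if that constant is $0$, and its negation if the constant is
$1$. The root label of $M_{\hat a,T}$ is $1$ if $a_B$ agrees with $\hat a$
throughout $T$, and $0$ if they disagree throughout $T$. For $j\in B$, form the
tree
\[
\operatorname*{OR}_{\hat a\in\ell_j^{-1}(1)}\ \operatorname*{AND}_{T}\ M_{\hat a,T},
\]
where $T$ runs over all such sets for $\hat a$.

If $\ell_j(a_B)=1$, the term $\hat a=a_B$ makes the root label $1$. If
$\ell_j(a_B)=0$, then each $\hat a\in\ell_j^{-1}(1)$ differs from $a_B$ in at
least $2d$ places, and $\hat a$ is constant on some $d$ of them. Every AND then
has label $0$, and so does the root. Thus the root label equals $\ell_j(a_B)$
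whenever the latter is not $*$.

Apply NOT twice, so that the root is a gate, and let base firm $j$ itself be that
root. All other vertices are new firms, distinct across trees. This specifies
$g_i$ for every firm. The game is competitive, has $\kappa_{ii}=0$, and has all
rows bounded by $v$.

\medskip\noindent\emph{Step 3: Errors require regret.}
Fix a profile $a$ of all firms. Let $e_i=1$ if the label of $i$ is $1-a_i$, and
$e_i=0$ otherwise. We claim that
\begin{equation}\label{eq:error}
e_i=1\quad\Longrightarrow\quad r_i(a)+\sum_kw_ke_{i_k}\ge120,
\end{equation}
where the sum is empty for a sensor. A sensor with $e_i=1$ has regret $240$. If a
gate has label $1$, all its children have label $0$, so
$g_i=120-\sum_kw_ke_{i_k}$. Here $e_i=1$ means $a_i=0$, and hence $r_i\ge g_i$.
If a gate has label $0$, all children in $P_1$ or all children in $P_2$ have
label $1$, so $-g_i\ge120-\sum_kw_ke_{i_k}$. Here $e_i=1$ means $a_i=1$, and
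hence $r_i\ge-g_i$. This proves \eqref{eq:error}.

For $y\in\R^I_+$, define from the leaves upward
\[
f_i(y)=\frac1{60}\Bigl(y_i+\sum_kw_kf_{i_k}(y)-50\Bigr)_+,
\]
and let
\[
F=\frac1{|B_1|}\sum_{j\in B_1}f_j+\frac1{|B_2|}\sum_{j\in B_2}f_j.
\]
These functions are nonnegative, convex and nondecreasing. Induction using
\eqref{eq:error} gives $f_i((r(a)-10)_+)\ge e_i$ for every $i$. By Step 2, every
wrong base firm $j$ has $e_j=1$. Lemma~\ref{lem:rule} now yields
\begin{equation}\label{eq:lower}
F\bigl((r(a)-10)_+\bigr)\ge1/8\quad\text{for all }a.
\end{equation}

\noindent\emph{Step 4: The shocks cannot supply this regret.}
We show by induction that $\E f_i(|\nu|)^2\le1/400$. Let
$V=|\nu_i|+\sum_kw_kf_{i_k}(|\nu|)$. The function $f_{i_k}$ depends only on the
coordinates in the subtree rooted at $i_k$. These subtrees are disjoint and do
not contain $i$, so the summands of $V$ are independent. By the induction
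hypothesis, which is vacuous for a sensor,
\[
\E V\le1+\frac{480}{20}<50,\qquad\Var(V)\le1+\frac{2880}{400}<9.
\]
Hence $\E f_i(|\nu|)^2\le\E(V-\E V)_+^2/3600\le1/400$. It follows that
$\E F(|\nu|)\le1/10<0.99/8$. By \eqref{eq:lower} and Lemma~\ref{lem:test}, no
equilibrium exists. $\square$

\subsection{Proof of Theorem \ref{thm:log}}

\noindent\emph{The game.}
Let $m=\lfloor\log_{256}I\rfloor$, and let $B$ be a set of $2m-1$ base firms. Let
$\alpha=(T,\theta)$ range over the pairs with $T\subseteq B$, $|T|=m$ and
$\theta\in\{-1,1\}$. There are $Q=\binom{2m}{m}\le4^m$ such pairs. For each
$\alpha$, add a group $\mathcal D_\alpha$ of \emph{detectors} and a group
$\mathcal R_\alpha$ of \emph{relays}, each with $M=mQ^2$ firms. This uses
\[
2m-1+2mQ^3\le4m\cdot64^m\le256^m\le I
\]
firms. Any remaining firms neither exert nor receive spillovers.

Write $\bar s(G)$ for the average of $s_i$ over a set $G$. Let $x_\alpha$ be the
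fraction of $\mathcal R_\alpha$ with $s_i=\theta$, so that
$\theta x_\alpha=(\theta+\bar s(\mathcal R_\alpha))/2$. Define
\[
g_i=\begin{cases}
64\theta-128\,\bar s(T), & i\in\mathcal D_{(T,\theta)},\\[2pt]
-128\,Q\,\bar s(\mathcal D_\alpha), & i\in\mathcal R_\alpha,\\[2pt]
-128\sum_{\alpha=(T,\theta):\,i\in T}\theta x_\alpha, & i\in B.
\end{cases}
\]
In the three cases, the row of $\kappa$ has $m$ entries equal to $-256/m$, or $M$
entries equal to $-256Q/M$, or at most $QM$ entries equal to $-128/M$. Its other
entries are zero. So the game is competitive, and every row has Euclidean norm at
most $256/\sqrt m$.

\medskip\noindent\emph{Some group always has large regret.}
We claim that at every profile, one of the groups $B$, $\mathcal D_\alpha$,
$\mathcal R_\alpha$ has average regret at least $16$. Suppose not. Then in each
detector group the fraction with regret at least $64$ is below $1/4$. In each
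relay group the fraction with regret at least $64Q$ is below $1/(4Q)$.

If $\theta\bar s(T)=1$, the detectors have $\theta g_i=-64$, so
$\theta\bar s(\mathcal D_\alpha)\le-1/2$. The relays then have
$\theta g_i\ge64Q$, so $x_\alpha\ge1-1/(4Q)$. If $\theta\bar s(T)\le0$, the
detectors have $\theta g_i\ge64$, so $\theta\bar s(\mathcal D_\alpha)\ge1/2$. The
relays then have $\theta g_i\le-64Q$, so $x_\alpha\le1/(4Q)$.

Some $m$ base firms take the same action, so $\theta\bar s(T)=1$ for at least one
$\alpha$. Every other $\alpha$ has $x_\alpha\theta\bar s(T)\ge-1/(4Q)$. Therefore
\[
\sum_{j\in B}r_j(a)\ge-\sum_{j\in B}s_jg_j(a)
=128m\sum_\alpha x_\alpha\,\theta\bar s(T)\ge128m\Bigl(1-\frac14\Bigr)=96m.
\]
The average regret in $B$ then exceeds $16$, a contradiction.

\medskip\noindent\emph{The test.}
Write $\bar y(G)$ for the average of $y_i$ over $G$, and let
\[
F(y)=\bar y(B)+\max_\alpha\bar y(\mathcal D_\alpha)
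+\max_\alpha\bar y(\mathcal R_\alpha).
\]
By the claim, $F((r(a)-10)_+)\ge6$ for all $a$. At $y=|\nu|$, every group average
has mean at most one, and those over $M$ firms have variance at most $1/M$.
Bounding the largest of $Q$ centered averages by their Euclidean norm shows that
each maximum has mean at most $1+\sqrt{Q/M}\le2$. So
$\E F(|\nu|)\le5<0.99\cdot6$, and Lemma~\ref{lem:test} excludes an equilibrium.
$\square$

\subsection{Proof of Corollary \ref{cor:orders}}

Both assumptions hold, with $\sigma=\sqrt{1-\rho}$. Apply
Theorem~\ref{thm:influence} to the constant vector with $d$ entries
$6000/\sqrt d$, and Theorem~\ref{thm:exposure} to the constant vector with $d$
entries $500/d$. Together with Theorem~\ref{thm:exist}, this places the two
thresholds of part 1 in
\[
\bigl[0.39\,\sigma/\sqrt d,\ 6000/\sqrt d\,\bigr]\quad\text{and}\quad
\bigl[\sqrt{8/\pi}\,\sigma/d,\ 500/d\bigr].
\]
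As $d\to\infty$, the $\ell_q$ norm of the first vector tends to zero for $q>2$,
and that of the second tends to zero for $q>1$. This gives necessity in part 2.
Sufficiency follows from Theorem~\ref{thm:exist}, since
$\|\cdot\|_2\le\|\cdot\|_q$ for $q\le2$. Part 3 combines
Theorems~\ref{thm:exist}.3 and~\ref{thm:log}. All the counterexamples used are
competitive. $\square$

\end{document}
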